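\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Density of phase retrieval dual frames]
{A short proof that phase retrieval dual frames are open and dense}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 42C15}
\keywords{Phase retrieval, weak phase retrieval, dual frames, full spark}

\begin{abstract}
A redundant frame has many duals. How many of them determine every signal, up
to sign, from the moduli of its coefficients? Arabyani-Neyshaburi, Arefijamaal
and Kamyabi-Gol showed that, for a phase retrieval frame of $2n-1$ vectors in
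$\mathbb{R}^n$, such duals form an open dense subset of all duals. We give a
self-contained proof of a few lines: move the vectors of a dual into general
position, ignoring duality, and then restore duality with one invertible
matrix. The proof uses no parametrization of the duals, no determinants and no
polynomials, and it applies to every frame of at least $2n-1$ vectors. We also
draw a consequence for complex frames, and shorten the proof of the same
authors' characterization of phase retrieval by weak phase retrieval.
\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

Phase retrieval is the recovery of a signal from the moduli of linear
measurements. Its study within frame theory began with Balan, Casazza and
Edidin \cite{BCE}. Our subject is the behaviour of this property on the set of
duals of a fixed frame. We set up the notation first, and then describe the
theorem to be reproved and the earlier arguments.

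We write $\mathcal{H}_n$ for $\mathbb{F}^n$, where $\mathbb{F}$ is
$\mathbb{R}$ or $\mathbb{C}$, with standard basis $\delta_1,\dots,\delta_n$,
and we put $I_m=\{1,\dots,m\}$. A family $\Phi=\{\phi_i\}_{i\in I_m}$ in
$\mathcal{H}_n$ is identified with the $n\times m$ matrix whose columns are the
$\phi_i$. It is a \textit{frame} if it spans $\mathcal{H}_n$. It is
\textit{full spark} if $m\geq n$ and any $n$ of its members are linearly
independent. A family $G=\{g_i\}_{i\in I_m}$ is a \textit{dual} of the frame
$\Phi$ if $f=\sum_{i\in I_m}\langle f,g_i\rangle\phi_i$ for all $f$. This says
$\Phi G^*=I$, so the set of duals is
\[
D_\Phi=\{G\in\mathbb{F}^{n\times m}: G\Phi^*=I\}.
\]
Each dual has rank $n$ and is therefore a frame. One of them is the
\textit{canonical dual} $(\Phi\Phi^*)^{-1}\Phi$. We give $D_\Phi$ the topology
inherited from $\mathbb{F}^{n\times m}$, which is that of the metric
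$\sum_i\|g_i-h_i\|$ used in \cite{AAK}.

\begin{defn}
Write $x\sim_\Phi y$ when
$|\langle x,\phi_i\rangle|=|\langle y,\phi_i\rangle|$ for all $i\in I_m$. The
family $\Phi$ does
\begin{itemize}
\item[(a)] \textit{phase retrieval} if $x\sim_\Phi y$ forces $x=\theta y$ for
some scalar $\theta$ of modulus one;
\item[(b)] \textit{norm retrieval} if $x\sim_\Phi y$ forces $\|x\|=\|y\|$;
\item[(c)] \textit{weak phase retrieval} if $x\sim_\Phi y$ forces the existence
of a scalar $\theta$ of modulus one with $x(j)/|x(j)|=\theta\,y(j)/|y(j)|$ at
every coordinate $j$ where $x(j)y(j)\neq0$.
\end{itemize}
The set of duals of $\Phi$ that do phase retrieval is written $PD_\Phi$.
\end{defn}

The following is the main theorem of Arabyani-Neyshaburi, Arefijamaal and
Kamyabi-Gol.

\begin{thm}[{\cite[Theorem 2.3]{AAK}}]\label{source}
If a frame $\Phi$ of $2n-1$ vectors does phase retrieval in $\mathbb{R}^n$,
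then $PD_\Phi$ is open and dense in $D_\Phi$.
\end{thm}

The proof in \cite{AAK} brings $\Phi$ to a normal form, parametrizes $D_\Phi$
by $\mathbb{R}^{n(n-1)}$, and describes the exceptional duals as the zeros of a
product of determinants. Open dense classes of duals had been studied earlier,
in connection with erasures, by Larson and Scholze \cite[Section 5]{LS}. The
closest later work known to us is by Han, Mondal, Liu and Nour
\cite[Theorem 3.5]{HMLN}, who show that every finite frame has a full spark
dual. They use the same product of determinants, and prove that it is nonzero
on the affine space $D_\Phi$ by constructing a separate dual for each factor.
They state only existence, but their argument also gives density. Thus the
extension of the density assertion to arbitrary frames, which we obtain below,
is implicit in \cite{HMLN}.

The arguments of \cite{AAK,HMLN} stay inside $D_\Phi$, where the vectors cannot
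be moved independently of one another. We leave $D_\Phi$, move the vectors one
at a time, and come back by the map $X\mapsto(X\Phi^*)^{-1}X$. The ingredients
are known, and our contribution is to combine them. This map is the usual way
to turn a pseudo-dual or approximate dual into an exact one; see Christensen
and Laugesen \cite{CL}. Perturbing and then renormalizing is also familiar for
Parseval frames, where one uses $(XX^*)^{-1/2}X$. The density of full spark
families among all matrices is well known \cite[Theorem 13]{ACM}, and choosing
such a family one vector at a time is folklore. Lemma \ref{two} is the
complement property of \cite{BCE} in another form, and the stability of phase
retrieval under perturbation is in \cite{Balan}. We prove what we need of these
facts, so our proof of Theorem \ref{source} depends on none of the references.

Section 2 contains that proof, its consequences for full spark duals and for
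complex frames, and two examples. Section 3 gives a short proof of the other
principal result of \cite{AAK}, which concerns weak phase retrieval.

\section{Phase Retrieval Dual Frames}

We prove Theorem \ref{source} without assuming that $\Phi$ does phase
retrieval. The starting point is that a real family fails phase retrieval
exactly when two hyperplanes cover it.

\begin{lem}\label{two}
A family $\{g_i\}_{i\in I_m}$ in $\mathbb{R}^n$ fails phase retrieval if and
only if there are unit vectors $u,v$ with
\begin{equation}\label{cover}
\langle u,g_i\rangle\langle v,g_i\rangle=0,\qquad (i\in I_m).
\end{equation}
\end{lem}

\begin{proof}
We have $\langle x,g_i\rangle^2-\langle y,g_i\rangle^2
=\langle x+y,g_i\rangle\langle x-y,g_i\rangle$. The substitution $u=x+y$,
$v=x-y$ is a bijection from the pairs with $x\neq\pm y$ onto the pairs of
nonzero vectors, and normalizing $u,v$ does not affect \eqref{cover}.
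\end{proof}

\begin{thm}\label{main}
Let $\Phi$ be any frame of $m\geq 2n-1$ vectors in $\mathbb{R}^n$. Then
$PD_\Phi$ is open and dense in $D_\Phi$.
\end{thm}

\begin{proof}
\textit{Openness.} Suppose that $G_k\to G$ and that $G_k$ satisfies
\eqref{cover} with unit vectors $u_k,v_k$. A subsequence of $(u_k,v_k)$
converges to a pair of unit vectors, and $G$ satisfies \eqref{cover} with this
pair. So $D_\Phi\setminus PD_\Phi$ is closed.

\textit{Density.} Let $G=\{g_i\}_{i\in I_m}\in D_\Phi$ and $\epsilon>0$.
Finitely many proper subspaces cannot cover a ball. Hence we can choose
$x_1,\dots,x_m$ in turn so that $\|x_i-g_i\|<\epsilon$ and $x_i$ lies in no
subspace spanned by fewer than $n$ of its predecessors (the empty set spans
$\{0\}$). The family $X_\epsilon=\{x_i\}_{i\in I_m}$ is then full spark.

As $\epsilon\to0$ we have $X_\epsilon\Phi^*\to G\Phi^*=I$, so for small
$\epsilon$ we may put
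\begin{equation}\label{back}
\Psi_\epsilon=(X_\epsilon\Phi^*)^{-1}X_\epsilon .
\end{equation}
Then $\Psi_\epsilon\Phi^*=I$ and $\Psi_\epsilon\to G$. Being an invertible
image of $X_\epsilon$, the dual $\Psi_\epsilon$ is full spark, so a unit vector
is orthogonal to at most $n-1$ of its members. Since $2(n-1)<m$, it cannot
satisfy \eqref{cover}. Thus $\Psi_\epsilon\in PD_\Phi$.
\end{proof}

Taking $m=2n-1$ gives Theorem \ref{source}.

\begin{rem}
The proof in \cite{AAK} can itself be shortened by dropping the coordinates, as
in \cite{HMLN}, so we compare with that shorter version. Besides Lemma
\ref{two}, it has five steps:
\begin{itemize}
\item[(1)] for $m=2n-1$, full spark implies phase retrieval;
\item[(2)] for $m=2n-1$, phase retrieval implies full spark;
\item[(3)] $D_\Phi$ is an affine space, on which the product $P$ of all
$n\times n$ minors is a polynomial;
\item[(4)] $P$ does not vanish identically on $D_\Phi$;
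\item[(5)] the zero set of a nonzero polynomial has empty interior.
\end{itemize}
Step (4) is left implicit in \cite{AAK}. Under the hypothesis of Theorem
\ref{source} it follows from (2) by evaluating $P$ at the canonical dual. For a
general frame it is the bulk of the proof in \cite{HMLN}.

Our proof keeps only step (1). In place of the others it uses \eqref{back},
with the compactness of the sphere, the continuity of inversion at $I$, and the
linear case of (5). It never needs a good dual to start from, which is why the
hypothesis on $\Phi$ disappears at no cost.
\end{rem}

The algebraic description of the exceptional set can be recovered afterwards.
The next statement covers \cite[Corollary 2.4]{AAK} and
\cite[Theorem 3.5]{HMLN}.

\begin{cor}
For every frame $\Phi$ in $\mathcal{H}_n$, the full spark duals form an open
dense subset of $D_\Phi$. Its complement is the zero set of a nonzero
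polynomial on the affine space $D_\Phi$.
\end{cor}

\begin{proof}
The construction of the full spark duals $\Psi_\epsilon$ works over both fields
and for all $m\geq n$, which gives density. The complement is the zero set of
the product of the $n\times n$ minors. It is therefore closed, and by density
it is not all of $D_\Phi$.
\end{proof}

Formula \eqref{back} shows more generally that duality plays no part in density
questions of this kind.

\begin{prop}\label{transfer}
Let $\Phi$ be a frame of $m$ vectors in $\mathcal{H}_n$, and let
$\mathcal{P}\subseteq\mathbb{F}^{n\times m}$ be invariant under left
multiplication by invertible matrices. Then $\mathcal{P}\cap D_\Phi$ is dense
in $D_\Phi$ if and only if $\mathcal{P}$ is dense in $\mathbb{F}^{n\times m}$.
\end{prop}

\begin{proof}
If $X_k\in\mathcal{P}$ and $X_k\to G\in D_\Phi$, then $(X_k\Phi^*)^{-1}X_k$ is
defined for large $k$, belongs to $\mathcal{P}\cap D_\Phi$, and tends to $G$.

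Conversely, suppose that $\overline{\mathcal{P}}\supseteq D_\Phi$. Since
$\overline{\mathcal{P}}$ is also invariant, it contains every $X$ for which
$X\Phi^*$ is invertible, because then $(X\Phi^*)^{-1}X\in D_\Phi$. For
arbitrary $X$, fix $G\in D_\Phi$. The matrix $(X+tG)\Phi^*=X\Phi^*+tI$ is
invertible for all but finitely many $t$, and letting $t\to0$ gives
$X\in\overline{\mathcal{P}}$.
\end{proof}

Whether $PD_\Phi$ is dense for every phase retrieval frame is asked in the
abstract of \cite{AAK}. In the real case the answer is yes by Theorem
\ref{main}, since two hyperplanes cover any $2n-2$ vectors. For the complex
case we quote two results, which are used only in the next corollary. Let
$n\geq2$.
\begin{itemize}
\item[(A)] (Conca, Edidin, Hering and Vinzant \cite{CEHV}.) For $m\geq4n-4$,
the families doing phase retrieval contain a nonempty Zariski open subset of
$\mathbb{C}^{n\times m}\cong\mathbb{R}^{2nm}$. In particular they are dense.
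\item[(B)] (Li's preprint \cite[Theorem 1.2]{Li}.) There is a nonempty open
subset of $\mathbb{C}^{n\times(4n-5)}$ all of whose members fail phase
retrieval.
\end{itemize}

\begin{cor}
Let $\Phi$ be a frame of $m$ vectors in $\mathbb{C}^n$, $n\geq2$. Then
$PD_\Phi$ is dense in $D_\Phi$ if and only if $m\geq4n-4$.
\end{cor}

\begin{proof}
For every invertible $U$ we have
\begin{equation}\label{move}
x\sim_{U\Phi}y\quad\Longleftrightarrow\quad U^*x\sim_\Phi U^*y,
\end{equation}
and this holds for any family in place of $\Phi$. So Proposition
\ref{transfer} applies to the set $\mathcal{P}$ of families doing phase
retrieval. For $m\geq4n-4$ this set is dense by (A). For $m\leq4n-5$ it is not
dense by (B), since keeping only the first $m$ vectors is an open map that
preserves failure of phase retrieval.
\end{proof}

In particular, Vinzant's frame of $11$ vectors in $\mathbb{C}^4$ \cite{Vinzant}
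does phase retrieval, while its phase retrieval duals are not dense.

\subsection{Examples}
In both examples we start from $G=\{\delta_1,\delta_2,0\}$, which fails phase
retrieval in $\mathbb{R}^2$. We move it to the full spark family
$X=\{\delta_1,\delta_2,t(\delta_1+\delta_2)\}$, where $t>0$.

\begin{ex}
The family $G$ is a dual of the phase retrieval frame
$\Phi=\{\delta_1,\delta_2,\delta_1+\delta_2\}$ of \cite[Example 2.5]{AAK}. Here
\[
X\Phi^*=\begin{bmatrix}1+t&t\\ t&1+t\end{bmatrix},\qquad
(X\Phi^*)^{-1}X=\frac{1}{1+2t}
\begin{bmatrix}1+t&-t&t\\ -t&1+t&t\end{bmatrix}.
\]
The last matrix lies in $PD_\Phi$ and tends to $G$ as $t\to0$.
\end{ex}

\begin{ex}
The family $G$ is also a dual of $\Phi=\{\delta_1,\delta_2,\delta_1\}$. Neither
this frame nor its canonical dual does phase retrieval. Nevertheless
\[
X\Phi^*=\begin{bmatrix}1+t&0\\ t&1\end{bmatrix},\qquad
(X\Phi^*)^{-1}X=\frac{1}{1+t}
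\begin{bmatrix}1&0&t\\ -t&1+t&t\end{bmatrix},
\]
and we again obtain members of $PD_\Phi$ tending to $G$.
\end{ex}

\section{Weak Phase Retrieval}

We turn to \cite[Theorem 3.3]{AAK}, where the equivalence of the first three
conditions below is quoted from \cite{BCCJW}. As in \cite{AAK}, we move a pair
of indistinguishable vectors by an invertible operator. Sending it to one fixed
pair removes the case analysis on supports, and treats norm retrieval and weak
phase retrieval together.

\begin{thm}
For a family $\Phi=\{\phi_i\}_{i\in I_m}$ in $\mathcal{H}_n$, $n\geq2$, the
following conditions are equivalent.
\begin{itemize}
\item[(i)] The family $\Phi$ does phase retrieval.
\item[(ii)] Every invertible image $U\Phi$ does phase retrieval.
\item[(iii)] Every invertible image $U\Phi$ does norm retrieval.
\item[(iv)] Every invertible image $U\Phi$ does weak phase retrieval.
\end{itemize}
\end{thm}

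\begin{proof}
By \eqref{move}, (i) implies (ii). By the definitions, (ii) implies (iii) and
(iv).

Suppose that (i) fails. We claim that $x\sim_\Phi y$ for some linearly
independent $x,y$. If $\Phi$ spans, any pair violating phase retrieval will do,
because $x\sim_\Phi cx$ with $x\neq0$ forces $|c|=1$. Otherwise take $z\neq0$
orthogonal to all the $\phi_i$, any $x\notin\operatorname{span}\{z\}$, and
$y=x+z$.

Put $a=\delta_1+\delta_2$ and $b=\delta_1-2\delta_2$, and choose an invertible
$U$ with $U^*a=x$ and $U^*b=y$. Then $a\sim_{U\Phi}b$ by \eqref{move}. But
$\|a\|\neq\|b\|$, and the signs of $a$ and $b$ agree in the first coordinate
and differ in the second. So (iii) and (iv) both fail.
\end{proof}

\begin{rem}
For $n=1$, all four conditions hold if some $\phi_i$ is nonzero. The zero
family in $\mathcal{H}_1$ satisfies only (iv), and has to be excluded from the
statement in \cite{AAK}.
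\end{rem}

\end{document}
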